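# The Label Cost of Algorithm Selection for Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $M$ active learning algorithms that each request $n$ labels, one can match the most accurate of them by running them all, at a cost of $Mn$ labels. Bandit meta algorithms such as TAILOR avoid this cost, but their guarantees concern a surrogate reward and do not imply accuracy. We show that the cost of matching accuracy is governed by noise tolerance. Suppose that, for each $r$, some candidate reaches error $r$ even if an adversary relabels a $\delta(r)\le r$ fraction of the pool in every round. Our meta algorithm STITCH (**S**haring **T**rue and **I**mputed labels **T**o **CH**oose) reduces the error from $r_0$ to nearly $\varepsilon$ with $O(n\Lambda)$ labels, plus validation labels whose number is logarithmic in $M$. Here $\Lambda$ is the dyadic Riemann sum of $\int_\varepsilon^{r_0}dr/\delta(r)$. The candidates are black boxes, and STITCH does not know $\delta$. When tolerance is proportional to error, the overhead $\Lambda$ is $O(\log(r_0/\varepsilon))$ for any number of candidates. On imbalanced datasets, we prove a matching $\Omega(n\Lambda)$ lower bound for every tolerance profile.

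## 1 Introduction

The best active learning (AL) algorithm changes from one dataset to the next, and trying several of them spends the labels that AL was meant to save. Zhang, Shao, Verma and Nowak (2023) address this with TAILOR, which treats candidate algorithms as bandit arms and rewards them for collecting rare classes. In their experiments, TAILOR usually matches the accuracy of the best candidate, even with hundreds of candidates.

Their analysis bounds regret in the class-balance reward, assuming that each candidate has a stationary label distribution. This does not control accuracy. Indeed, they observe that adding active search algorithms as candidates lowers accuracy, and they advise against very large candidate sets. We study the underlying question: *how many labels does it take to match the accuracy of the best of $M$ arbitrary AL algorithms?*

Our approach runs every candidate while paying for few of their queries. We keep a reference predictor and answer most queries with its predictions. True labels are bought according to one shared sampling rule, chosen so that each candidate is exposed to only a small fraction of the reference predictor's mistakes. The cost of such a rule does not depend on $M$. A candidate that tolerates the remaining mistakes produces a better reference, and we repeat.

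Our contributions are the following.

- **An accuracy guarantee with overhead independent of $M$** (Theorem 5.1). It needs no hypothesis class and no stationarity, and it covers multi-class and multi-label losses. To our knowledge, it is the first black-box guarantee with only logarithmic overhead for noise-tolerant candidates.
- **A matching lower bound for every tolerance profile** (Theorem 5.2). It holds even when the candidates' code is known. In particular, $\Omega(Mn)$ labels can be necessary when the candidates are fragile.
- **A guarantee under a weaker notion of tolerance** (Theorem 5.3). For deterministic candidates, this notion is ordinary robustness to a fixed corrupted labeling. We also show that this ordinary robustness is insufficient for randomized candidates (Proposition 5.4).

## 2 Related Work

**Adaptive Algorithm Selection.** Bandit methods for choosing among AL algorithms were developed by Baram et al. (2004), Hsu and Lin (2015) and Zhang et al. (2023). More recent methods use retraining tests (Hacohen and Weinshall, 2023), contextual bandits (Yin et al., 2026) or influence functions (Gupta and Lopez, 2026). We know of no guarantee in this line that compares final error with that of a general adaptive candidate run on its own.

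**Aggregating Active Learners.** Balcan et al. (2010) give the closest black-box result. They divide the budget among the learners and compare the outputs, so the overhead is at least linear in $M$ in the worst case. Tang and Huang (2022) share labels among explicitly given hypothesis classes. Beygelzimer et al. (2016) handle nested classes using an additional search oracle. Balcan and Feldman (2013) note that active statistical queries can be simulated passively, at a cost that grows as the queried region shrinks.

**Imputed and Corrupted Labels.** Supplying a learner with inferred labels is an established technique (Dasgupta et al., 2007; Hanneke, 2012). Zhang and Chaudhuri (2015) learn where a weak labeler must be replaced by a strong one. Chen et al. (2021) design a particular AL algorithm that withstands corruption. We use tolerance to corruption to share labels among arbitrary learners.

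**Tools.** Our potential function comes from log-optimal portfolios (Bell and Cover, 1980). We couple batches through common random numbers (Brewer et al., 1972), and we reuse a validation set through a result of Bassily et al. (2016). The lower bound uses inclusion–exclusion under limited independence, as in Even et al. (1992), and a standard sample compression argument.

## 3 Problem Statement

### 3.1 Notation

The pool $X$ has $N$ examples, with unknown labels $y:X\to\mathcal Y$ in a finite set. Each query costs one label. Fix a known loss $\ell:\mathcal Y^2\to[0,1]$ with $\ell(a,a)=0$. As in Zhang et al. (2023), performance is measured on the pool:
$$\operatorname{err}(h)=\frac1N\sum_{x\in X}\ell(y(x),h(x)).$$
This includes zero-one loss, multi-label Hamming loss and class-weighted losses.

We are given a target $\varepsilon$ and a predictor $h_0$ with $\operatorname{err}(h_0)\le r_0$, where $r_0=2^L\varepsilon<2$ for an integer $L\ge1$. Any $h_0$ works if $r_0\ge1$. On imbalanced data, the majority-class predictor allows a much smaller $r_0$. Write $r_j=2^{-j}r_0$.

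### 3.2 Algorithm Selection Framework

There are $M$ candidates, each running for $T$ rounds with batch size $B$. Let $n=TB$. In round $t$, a candidate announces probabilities $q_t:X\to[0,1]$ with $\sum_xq_t(x)\le B$. Each $x$ joins its batch independently with probability $q_t(x)$, and the candidate receives the batch's labels. After round $T$, it outputs a labeling of $X$.

The announcements and the output may depend arbitrarily on the candidate's history and private randomness. For example, it may retrain a neural network in every round. Deterministic selection rules have $q_t\in\{0,1\}^X$.

**Definition 3.1.** A *$\delta$-adversary* knows $y$ and sees the candidate's announcements and past batches. Before batch $t$ is drawn, it chooses a labeling $y_t$ with $\operatorname{err}(y_t)\le\delta$. That batch is then labeled by $y_t$. A *total $\delta$-adversary* must also satisfy
$$\frac1N\sum_x\max_t\ell(y(x),y_t(x))\le\delta.$$
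The *tolerance* $\delta(r)$ is the supremum of those $\delta$ for which some candidate reaches error at most $r$, with probability at least $9/10$, against every $\delta$-adversary. The *total tolerance* $\bar\delta(r)\ge\delta(r)$ is defined in the same way using total adversaries. An empty supremum is $0$.

Tolerance concerns only the dataset at hand. Different candidates may attain it at different values of $r$, and nothing is required of the others. For a deterministic candidate that never repeats a query, withstanding total $\delta$-adversaries just means succeeding on every fixed labeling $y'$ with $\operatorname{err}(y')\le\delta$.

Our complexity measure is
$$\Lambda=\sum_{j=1}^Lk_j,\qquad k_j=\max\Big\{1,\frac{r_j}{\delta(r_j)}\Big\}.$$
This is the dyadic upper Riemann sum of $\int_\varepsilon^{r_0}dr/\min\{r,\delta(r)\}$. Define $\bar k_j$ and $\bar\Lambda$ from $\bar\delta$ in the same way.

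## 4 Algorithm Selection by Label Sharing

We first introduce the reward (Section 4.1) and explain how to estimate it (Section 4.2). We then present STITCH (Section 4.3).

### 4.1 Reward Function

Let $h$ be the reference predictor. Its *mistake distribution* is
$$\mu(x)=\frac{\ell(y(x),h(x))}{N\operatorname{err}(h)}.$$
We will annotate each $x$ with probability $\min\{1,w(x)\}$, for an *envelope* $w:X\to(0,\infty)$. A candidate with probabilities $q$ can share these annotations wherever $q\le w$. Its reward is $\mu(q>w)$, the fraction of mistakes on which the envelope is too low for it.

Given a parameter $k$, we move the envelope toward a candidate with high reward:
$$w\leftarrow\frac{k}{k+1}(w+q).\tag{1}$$

TAILOR's inverse-count reward is proportional to the gradient of the sum of logarithms of the class counts. Update (1) instead increases $\sum_x\mu(x)\ln w(x)$. If $h$ predicts the majority class, then $\mu$ is supported on the rare classes, so both objectives favor rare examples. However, ours takes a logarithm for each example. A candidate that repeatedly finds positives in one small cluster therefore earns little reward.

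### 4.2 Estimating Rewards

Rewards must be estimated many times, for adaptively chosen sets. We use the following known result on minimization queries over finite sets.

**Proposition 4.1 (Bassily et al., 2016).** *Let $\alpha\in(0,1/2)$ and $J\ge1$. There is a mechanism that takes*
$$m=\alpha^{-2}\sqrt J\,\log(2M)\operatorname{polylog}(J/\alpha)$$
*independent samples from any distribution $\mu$ on $X$ and answers $J$ adaptively chosen queries. Each query is a list $\phi_0,\dots,\phi_M:X\to[0,1]$. With probability at least $199/200$, every answer $i$ satisfies $\mathbb E_\mu\phi_i\ge\max_{i'}\mathbb E_\mu\phi_{i'}-\alpha$.*

Suppose $\operatorname{err}(h)\ge r$ and $k\ge8$, and take $\alpha=1/k$. To set up an *audit*, annotate $\lceil200m/r\rceil$ independent uniform examples and keep each with probability $\ell(y(x),h(x))$. The kept examples are independent draws from $\mu$. By Markov's inequality for the waiting time, at least $m$ are kept with probability at least $199/200$. Give the first $m$ to the mechanism. If there are too few, the audit always answers $0$.

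To audit $q_1,\dots,q_M$ against $w$, submit $\phi_i=\mathbf 1\{q_i>w\}$ and $\phi_0\equiv4/k$. With probability at least $99/100$ the audit is *sound*, meaning that in all $J$ calls
$$\text{answer } i\ge1\ \Rightarrow\ \mu(q_i>w)\ge\frac3k,\qquad \text{answer }0\ \Rightarrow\ \max_i\mu(q_i>w)\le\frac5k.\tag{2}$$

### 4.3 STITCH

Let $R=\lceil10k\ln(e/r)\rceil$. The main subroutine runs all candidates side by side.

> **Algorithm 1: RoundShare$(h,r,k)$**
>
> Set up an audit with $J=TR$. For each of the $T$ rounds:
> 1. Collect the candidates' announcements $q_1,\dots,q_M$. Set $w\equiv kB/N$.
> 2. Repeat at most $R$ times: audit $q_1,\dots,q_M$ against $w$. If the answer is $0$, leave this loop. If it is $i\ge1$, apply (1) with $q_i$.
> 3. Draw independent uniform $Z_x\in[0,1]$ and annotate $\{x:Z_x\le w(x)\}$.
> 4. Give candidate $i$ the batch $\{x:Z_x\le q_i(x)\}$. Label $x$ by $y(x)$ if $q_i(x)\le w(x)$, and by $h(x)$ otherwise.
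>
> Return the $M$ outputs.

Every true label needed in step 4 was bought in step 3. When $q_i(x)>w(x)$, we supply $h(x)$ even if $y(x)$ happens to be known. This keeps the candidate's labeling independent of its random batch.

A variant keeps one envelope for an entire run.

> **Algorithm 2: RunShare$(h,r,k)$**
>
> Set up an audit with $J=R$, and set $w\equiv kn/N$. Make $R$ passes:
> 1. Draw fresh uniform $Z_x\in[0,1]$ and annotate $\{x:Z_x\le w(x)\}$.
> 2. Run each candidate $i$ from scratch. From its announcements, define $Q_{i,t}=1-\prod_{t'\le t}(1-q_{i,t'})$. An example it has not yet queried joins batch $t$ if $Z_x\le Q_{i,t}(x)$. Any other example joins with probability $q_{i,t}(x)$, using a fresh coin. Label $x$ by $y(x)$ if $Q_{i,t}(x)\le w(x)$, and by $h(x)$ otherwise.
> 3. Audit $Q_{1,T},\dots,Q_{M,T}$ against $w$. If the answer is $i\ge1$, apply (1) with $Q_{i,T}$.
>
> Return all $MR$ outputs.

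Fix $\gamma\in(0,1]$ and $\beta\in(0,1)$. To *test* a list $H$ of predictors at level $r$, annotate $O(\gamma^{-2}r^{-1}\log(2|H|/\beta'))$ fresh uniform examples. A predictor passes if its empirical error is at most $(1+\gamma/2)r$. By Chernoff bounds, the test is *correct* with probability at least $1-\beta'$: every predictor with error at most $r$ passes, and none with error above $(1+\gamma)r$ does.

> **Algorithm 3: STITCH**
>
> Set $h=h_0$. For stages $j=1,\dots,L$:
> 1. Test $h$ at level $r_j$. If it passes, go to the next stage.
> 2. For $k=8,16,32,\dots$, call the chosen subroutine on $(h,r_j,k)$ and test its outputs at level $r_j$. Once an output passes, replace $h$ by it and go to the next stage.
>
> Return $h$. The $a$-th test of each stage uses $\beta'=2^{-a}\beta/L$.

## 5 Analysis

There are two simple baselines. Running every candidate costs $Mn$ labels. Alternatively, the constant envelope $B/(\delta N)$ is exceeded on at most $\delta N$ examples by any announcement, which gives a passive simulation with $O(n/\delta(\varepsilon))$ labels. Even for highly tolerant candidates, with $\delta(r)=\Theta(r)$, the better baseline has overhead of order $\min\{M,1/\varepsilon\}$. STITCH reduces this to $O(\log(1/\varepsilon))$.

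Let $\mathcal G$ be the event that all tests are correct, so that $\mathbb P(\mathcal G)\ge1-\beta$. The expected cost *on $\mathcal G$* means $\mathbb E[\text{cost}\cdot\mathbf 1_{\mathcal G}]$.

**Theorem 5.1 (Proof in Appendix A).** *For any dataset and any candidates with $\Lambda<\infty$, STITCH with RoundShare returns a predictor of error at most $(1+\gamma)\varepsilon$ on $\mathcal G$. Its expected number of labels on $\mathcal G$ is*
$$O(n\Lambda)+\widetilde O\left(\big(\Lambda^{5/2}\sqrt T+\gamma^{-2}\big)\frac{\log(2M)}{\varepsilon}\right).$$
*The first constant is absolute, and $\widetilde O$ hides factors polylogarithmic in $T$, $\Lambda$, $1/\varepsilon$ and $1/\beta$.*

The second term pays for validation and does not depend on the batch size. The first term cannot be improved for any tolerance profile.

**Theorem 5.2 (Proof in Appendix B).** *There is an absolute constant $c>0$ with the following property. Let $\kappa_1,\dots,\kappa_L\ge16$ be powers of two with $\kappa_{j+1}\ge\kappa_j/2$. There is an $M$ such that, for every sufficiently large prime $p$, there are a pool, $M$ candidates with $T=2$ and $n=\Theta(p^2/\ln^3p)$, and a distribution over binary labelings for which the following hold under zero-one loss, with $r_j=2^{-j}/p$ and $\varepsilon=r_L$.*

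1. *Every labeling in the support has a $1/p$ fraction of positives and satisfies $\delta(r_j)\ge r_j/\kappa_j$ for all $j$.*
2. *Any algorithm that reaches error at most $3\varepsilon/2$ with probability at least $1/2$ needs a budget of at least $cn\sum_j\kappa_j$ labels. This holds even if it knows the candidates and the distribution, and queries arbitrary examples sequentially.*

*For $L=1$ one can take $M=1+\kappa_1/8$, so $\Omega(Mn)$ labels are necessary.*

The condition $\kappa_{j+1}\ge\kappa_j/2$ only says that tolerance is monotone in $r$. Every profile therefore has this form up to constant factors. In these instances, $1/\varepsilon=O(p)$, so the validation term of Theorem 5.1 is $o(n)$. Take $h_0\equiv0$, $\gamma=1/2$ and $\beta=1/4$, and truncate STITCH using Markov's inequality. The optimal label budget for the profile is then $\Theta(n\sum_j\kappa_j)$ in this regime.

Total tolerance suffices at a somewhat higher cost.

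**Theorem 5.3 (Proof in Appendix A).** *If $\bar\Lambda<\infty$, STITCH with RunShare returns a predictor of error at most $(1+\gamma)\varepsilon$ on $\mathcal G$. Its expected number of labels on $\mathcal G$ is*
$$O\Big(n\sum_{j=1}^L\bar k_j^2\ln\frac e{r_j}\Big)+\widetilde O\left(\big(\bar\Lambda^{5/2}+\gamma^{-2}\big)\frac{\log(2M)}{\varepsilon}\right),$$
*where $\widetilde O$ hides factors polylogarithmic in $\bar\Lambda$, $1/\varepsilon$ and $1/\beta$. Its expected number of annotation batches on $\mathcal G$ is $O(\bar\Lambda\ln(e/\varepsilon))$, regardless of $T$.*

For randomized candidates, it is essential that the adversary sees the announcements.

**Proposition 5.4 (Proof in Appendix B).** *For every $M$ and every sufficiently large prime $p$, there are $M$ two-round candidates with $n=\Theta(p^2/\ln^3p)$ and a distribution over binary labelings such that the following hold with $\varepsilon=1/(2p)$. For every labeling in the support, one candidate reaches error $\varepsilon$ with probability at least $9/10$ when answered by any fixed $y'$ with $\operatorname{err}(y')\le\varepsilon/320$. Nevertheless, reaching error $3\varepsilon/2$ with probability $1/2$ requires $\Omega(Mn)$ labels.*

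### 5.1 Time Complexity

STITCH saves labels but still trains every candidate. One call to RoundShare runs each candidate once, and one call to RunShare runs each candidate $R$ times. The expected number of calls on $\mathcal G$ is $O(\sum_j\log(2k_j))$, with $\bar k_j$ in place of $k_j$ for RunShare. The remaining work is polynomial in $N$, $M$, $T$ and the validation sample sizes.

## 6 Consequences

### 6.1 Examples

**Imbalanced Classification.** Suppose the rare classes form a fraction $\pi$ of the pool, the target zero-one error is $\alpha\pi$ with $\alpha\le1/2$, and $\delta(r)=\Omega(r)$. Starting from the majority class gives $\Lambda=O(\log(1/\alpha))$, independent of both $\pi$ and $M$. Imbalance enters only through validation. A term of order $1/\varepsilon$ is unavoidable in general: consider $M$ examples with one positive, and $M$ candidates that each guess a different example without querying.

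**Power-law Learning Curves.** The proof treats stages separately, so stage $j$ may use candidates with their own budget $n_j$. The leading term becomes $O(\sum_jn_jk_j)$. If $k_j=O(1)$ and $n_j=\Theta(r_j^{-a})$ for a fixed $a>0$, this is $O(n_L)$. Selection then has constant overhead.

**Many Hypothesis Classes.** Disagreement-based learners have tolerance proportional to error, which gives the following.

**Corollary 6.1 (Proof in Appendix C).** *Consider zero-one loss and $\varepsilon\le1/4$. Let $\theta,d\ge1$ be given, along with classes $\mathcal H_1,\dots,\mathcal H_M$ of size at most $e^d$ each. Suppose some $f^*\in\mathcal H_i$ has error at most $\varepsilon/32$. Suppose also that for every $\rho\ge\varepsilon/2$, the members of $\mathcal H_i$ within normalized Hamming distance $\rho$ of $f^*$ all agree outside a set of at most $\theta\rho N$ examples. Without knowing $i$, one can reach error $2\varepsilon$ with probability $9/10$ using*
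$$O\Big(\theta\big(d+\log\log\tfrac1\varepsilon\big)\log^2\tfrac1\varepsilon\Big)+\widetilde O\Big(\frac{\log(2M)}\varepsilon\Big)$$
*labels.*

Here $d$ multiplies neither $M$ nor $1/\varepsilon$, although the other $M-1$ classes are arbitrary.

### 6.2 Future Work

We have not run experiments, and the tolerance of particular deep AL algorithms remains an empirical question. It may be small near the noise floor, where $\Lambda$ would be large. For total tolerance, a gap remains between the lower bound $\sum_j\kappa_j$ and the upper bound $\sum_j\kappa_j^2\ln(e/r_j)$. We have not optimized the validation term.

## 7 Designing the Candidate Set

Adding a candidate can only decrease $\Lambda$, and it increases the validation cost logarithmically. From the standpoint of labels, it is therefore safe to include algorithms that usually fail. What matters is that some candidate remains accurate when a small part of the pool is mislabeled. Theorem 5.2 shows that good performance on clean labels alone is insufficient: exploiting such a candidate can cost as much as running them all.

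## A Proofs of Theorems 5.1 and 5.3

We first show that the envelope stays cheap and needs few updates.

**Lemma A.1.** *Suppose $\operatorname{err}(h)\ge r$. Start from $w\equiv ks/N$ and apply updates (1) with functions $q\ge0$ satisfying $\sum_xq(x)\le s$. Then $\sum_xw(x)\le ks$ throughout. If each update has $\mu(q>w)\ge3/k$, there are at most $k\ln(1/r)$ updates.*

*Proof.* The first claim follows from $\frac k{k+1}(ks+s)=ks$. For the second, define
$$\Psi(w)=\sum_x\mu(x)\ln\frac{Nw(x)}{ks}.$$
Initially $\Psi=0$. Since $\mu(x)\le1/(Nr)$, Jensen's inequality gives
$$\Psi(w)\le\ln\sum_x\frac{N\mu(x)w(x)}{ks}\le\ln\frac1r.$$
An update multiplies $w$ by at least $k/(k+1)$ everywhere, and by at least $2k/(k+1)$ on $\{q>w\}$. It therefore raises $\Psi$ by at least $(3\ln2)/k-\ln(1+1/k)\ge1/k$. ∎

Next, we show that a tolerant candidate succeeds inside either subroutine.

**Lemma A.2.** *Suppose $r\le\operatorname{err}(h)\le4r$. If $20r/k<\delta(r)$, then with probability at least $7/8$, some output of RoundShare has error at most $r$. The same holds for RunShare if $20r/k<\bar\delta(r)$.*

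*Proof.* Let $\delta=20r/k$, and fix a candidate $i$ that withstands the relevant $\delta$-adversaries.

*RoundShare.* In round $t$, let $y_t$ equal $y$ on $\{q_i\le w\}$ and $h$ elsewhere. This labeling is determined before $Z$ is drawn. If the audit is sound, Lemma A.1 with $s=B$ shows that step 2 ends with answer $0$. By (2),
$$\operatorname{err}(y_t)=\operatorname{err}(h)\,\mu(q_i>w)\le4r\cdot\frac5k=\delta.$$

Consider an adversary that runs the audit and all other candidates internally. It supplies $y_t$, observes candidate $i$'s batch, and draws $Z$ from its conditional law given that batch. If $\operatorname{err}(y_t)$ would exceed $\delta$, it supplies $y$ from then on. This is a $\delta$-adversary. Its interaction can be coupled with RoundShare so that the two agree whenever the audit is sound. The success probability is thus at least $9/10-1/100>7/8$.

*RunShare.* Condition on everything before a given pass, which fixes $w$. Given candidate $i$'s history through round $t-1$, the variables $Z_x$ of its unqueried examples are independent and uniform on $(Q_{i,t-1}(x),1]$. Each such example joins batch $t$ with probability
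$$\frac{Q_{i,t}(x)-Q_{i,t-1}(x)}{1-Q_{i,t-1}(x)}=q_{i,t}(x).$$
Hence the batches have the correct law. Every example in batch $t$ has $Z_x\le Q_{i,t}(x)$, so every required true label has been bought.

Since $Q_{i,t}$ is nondecreasing in $t$, the total corruption in this pass is $\operatorname{err}(h)\,\mu(Q_{i,T}>w)$. Call the pass *bad* if $\mu(Q_{i,T}>w)\le5/k$ and candidate $i$ has error above $r$. Consider the total $\delta$-adversary that follows our labeling rule until its budget would be exceeded, and is truthful afterwards. In a bad pass it never deviates from the rule. Each pass is therefore bad with probability at most $1/10$.

Suppose the audit is sound and no output has error at most $r$. Since $\sum_xQ_{i',T}(x)\le n$ for every $i'$, Lemma A.1 applies with $s=n$. At least $R-k\ln(1/r)\ge9R/10$ passes end with answer $0$, and all of them are bad by (2). By Markov's inequality, this many passes are bad with probability at most $1/9$. The failure probability is at most $1/9+1/100<1/8$. ∎

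*Proof of the theorems.* Suppose all tests so far are correct. Stage $j$ then starts with $\operatorname{err}(h)\le(1+\gamma)r_{j-1}\le4r_j$. If it enters step 2, then also $\operatorname{err}(h)>r_j$, so Lemma A.2 applies. The stage ends whenever a call produces an output with error at most $r_j$. However it ends, the new reference has error at most $(1+\gamma)r_j$.

Consider RoundShare. Let $k^*$ be the smallest power of two above $20k_j$, so that $k^*\le40k_j$ and $20r_j/k^*<\delta(r_j)$. By Lemma A.2, the probability of reaching $k=2^ak^*$ with all earlier tests correct is at most $8^{-a}$. In particular, STITCH terminates almost surely on $\mathcal G$, with the claimed error.

By Lemma A.1 and Proposition 4.1, one call and its test have expected cost at most
$$kn+\widetilde O\Big(\big(k^{5/2}\sqrt T+\gamma^{-2}\big)\frac{\log(2M)}{r_j}\Big),$$
where $\widetilde O$ also hides logarithms of $k$. The costs for $k\le k^*$ sum geometrically. Beyond $k^*$ they grow as $2^{5a/2}\operatorname{poly}(a)$, which is summable against $8^{-a}$. So the expected cost of stage $j$ on $\mathcal G$ is at most a constant times the displayed bound at $k^*$. Summing over $j$ and using $\sum_j1/r_j\le2/\varepsilon$ proves Theorem 5.1.

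For RunShare, one call and its test use $R+2$ annotation batches. Their expected cost is at most
$$Rkn+\widetilde O\Big(\big(k^{5/2}+\gamma^{-2}\big)\frac{\log(2M)}{r_j}\Big).$$
The same summation with $\bar k_j$ proves Theorem 5.3. ∎

## B Proofs of Theorem 5.2 and Proposition 5.4

The pool will consist of rows, each containing exactly one positive. At each error level, a hidden set of rows encodes the labels of many other rows. A candidate that knows this set can decode them. Other algorithms cannot recognize the set until they have spent $\Omega(n)$ queries inside it. All asymptotics are as $p\to\infty$, with the profile and $M$ fixed.

### B.1 Equality Tests under Limited Independence

**Lemma B.1.** *Let the variables $g(u)\in\mathbb F_p$ be uniform and $b$-wise independent. Consider an algorithm making at most $t\le bp/11$ adaptive tests of the form "is $g(u)=v$?". Its transcript is within total variation distance $2^{-b}$ of its transcript for fully independent uniform variables.*

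*Proof.* We may assume that the algorithm is deterministic and repeats no test. Cut its decision tree at the $b$-th positive answer. A leaf with $a\le b$ positive answers is determined by their positions, so there are at most $\binom ta$ such leaves.

For $a<b$, expand the leaf's probability by inclusion–exclusion over its negative tests. Terms involving fewer than $b$ tests in total agree under the two laws. Under either law, any $b$ distinct tests are all positive with probability at most $p^{-b}$. By the Bonferroni inequalities, the remainder has magnitude at most $\binom t{b-a}p^{-b}$ under either law. A leaf with $a=b$ has probability at most $p^{-b}$ under either law. The total variation distance of the uncut transcripts is therefore at most
$$\sum_{a=0}^b\binom ta\binom t{b-a}p^{-b}=\binom{2t}bp^{-b}\le\Big(\frac{2et}{bp}\Big)^b\le2^{-b}.\qquad∎$$

### B.2 Construction

**Levels.** The numbers $d_j=2^{-j}/\kappa_j$ are nonincreasing powers of two. Keep the first index of each maximal run of equal $d_j$. This retains at least half of $\sum_j\kappa_j$. Among the kept indices, retain the residue class modulo $6$ with the largest sum of $\kappa_j$. We obtain $j_1<\dots<j_{L'}$ such that, writing $\lambda_s=\kappa_{j_s}$,
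$$\sum_s\lambda_s\ge\frac1{12}\sum_j\kappa_j,\qquad j_{s+1}\ge j_s+6,\qquad d_{j_{s+1}}\le d_{j_s}/2.$$

**Pool.** Fix $U\subseteq\mathbb F_p\setminus\{0\}$ whose size is a power of two and at least $p/2$. The pool is $U\times\mathbb F_p$, and we call $u\in U$ a *row*. The example $(u,v)$ is positive exactly when $v=g(u)$, for a function $g$ defined below. Thus a $1/p$ fraction of the pool is positive.

**Layouts.** A *layout* consists of partitions $V_s=S_s\sqcup D_s\sqcup V_{s+1}$ for $s\le L'$, where $V_1\subseteq U$ is fixed, $V_{L'+1}=\emptyset$, and
$$|V_s|=2^{1-j_s}|U|,\qquad |S_s|=\frac{8|V_s|}{\lambda_s}=16d_{j_s}|U|.$$
These sizes satisfy
$$|S_s|\le|V_s|/2,\qquad |V_{s+1}|\le|V_s|/64,\qquad |S_{s+1}|\le|S_s|/2.\tag{3}$$
Split $V_1$ into fixed cells of $|S_{L'}|$ rows, and require every set in a layout to be a union of cells. The number of layouts is then independent of $p$. For $L=1$ it is $\kappa_1/8$.

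**Labels.** Let $b=\lceil p/\ln^3p\rceil$ and $b'=\lceil p/\ln^2p\rceil$. Choose a uniform layout. Independently for each $s$, choose uniform polynomials $f_s$ and $F_s$ over $\mathbb F_p$, of degrees less than $b$ and $b'$ respectively.

The message $(F_1,\dots,F_s,f_1,\dots,f_{s-1})$ has $O(p/\ln p)=o(|S_s|)$ bits. By the Gilbert–Varshamov bound, we can fix a binary code of length $|S_s|$ and relative distance at least $1/4$ for such messages. Let $c_s\in\{0,1\}^{S_s}$ be the codeword of this message. Define
$$g(u)=\begin{cases}0&u\notin V_1,\\ F_s(u)&u\in D_s,\\ f_s(u)+c_s(u)u^b&u\in S_s.\end{cases}$$

### B.3 The Candidates Are Tolerant

There is one candidate for each pair of a layout and an index $s$. Set $B=240bp$, so that $n=480bp$. We describe and analyze the candidate with the true layout, against an adversary that changes at most $|S_s|/16$ labels per round.

**Round 1.** Sample each example of $S_s\times\mathbb F_p$ with probability $\rho=240b/|S_s|$. The *band* of a polynomial $f$ of degree less than $b$ is
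$$\{(u,f(u)+zu^b):u\in S_s,\ z\in\{0,1\}\}.$$
Choose any $f$ whose band contains at least $120b$ sampled positives, or an arbitrary $f$ if there is none. We claim that $f=f_s$ with probability $1-o(1)$.

Let $Y'$ be the set of positives in $S_s\times\mathbb F_p$ under the adversary's labeling. It is fixed before sampling, and $|Y'|\le2|S_s|$. The band of $f_s$ contains at least $15|S_s|/16$ points of $Y'$. It receives at least $225b$ sampled positives in expectation, so it qualifies with probability $1-o(1)$.

If $f\ne f_s$, a true positive in its band lies in a row that is a root of $f-f_s$ or of $f-f_s\pm u^b$. These three polynomials are nonzero and have degree at most $b$. The band therefore contains at most $3b+|S_s|/16\le|S_s|/8$ points of $Y'$, of which at most $30b$ are sampled in expectation.

If such an $f$ qualifies, it is determined by $b$ sampled points of $Y'$ in distinct rows, together with their $b$ values of $z$. Fix these points and values. The points are all sampled with probability $\rho^b$. Independently, at least $60b$ further points of $Y'$ in the band must be sampled, which has probability at most $e^{-10b}$ by a Chernoff bound. So some incorrect $f$ qualifies with probability at most
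$$\binom{2|S_s|}b2^b\rho^be^{-10b}\le(960e^{-9})^b=o(1).$$

**Round 2.** Query $(u,f(u)+u^b)$ for every $u\in S_s$. If $f=f_s$, the answers equal $c_s$ except in at most $|S_s|/16$ positions. Decoding recovers the message, and hence all labels outside the rows $V_{s+1}$. The candidate outputs these labels and predicts negative on $V_{s+1}$.

Its error is $|V_{s+1}|/N$, which equals $r_{j_{s+1}-1}$ for $s<L'$ and $0$ for $s=L'$. For $j\ge j_s$, an $(r_j/\kappa_j)$-adversary changes at most $d_j|U|\le|S_s|/16$ labels per round. This proves part 1 of Theorem 5.2 for all $j\ge j_1$. For $j<j_1$, add one candidate that makes no queries, outputs the known labels outside $V_1$, and predicts negative on $V_1$. Its error is $r_{j_1-1}\le r_j$.

### B.4 Every Algorithm Needs Many Labels

Let $t=\lfloor bp/12\rfloor$ and $Q=2^{-16}t\sum_s\lambda_s$. Then $Q\ge cn\sum_j\kappa_j$ for an absolute $c>0$. Suppose an algorithm with at most $Q$ queries reaches error $3\varepsilon/2$ with probability at least $1/2$. By averaging, we may take it to be deterministic.

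Append a *check*. Pick a uniform row of $V_{L'}$, and pass if the output has exactly one positive in that row and one further query confirms it. Since $3\varepsilon N/2\le3|V_{L'}|/4$, a successful output is entirely correct on at least a quarter of these rows. The check therefore passes with probability at least $1/8$.

The sets $V_s\setminus V_{s+1}$ are disjoint. Hence there is an $s$ for which the algorithm's expected number of queries in $V_s\setminus V_{s+1}$ is at most $2^{-16}t\lambda_s$. Fix this $s$, and let $Q_s=\lfloor t\lambda_s/512\rfloor$. Stop the algorithm as soon as some $S_l$ with $l\ge s$ has received $t$ queries, or $V_s$ has received $Q_s$ queries. Consider four events in this stopped experiment:

- $E_1$: some $S_l$ with $l\ge s$ receives $t$ queries.
- $E_2$: $V_s$ receives $Q_s$ queries, at least half of them in $V_{s+1}$.
- $E_3$: $V_s$ receives $Q_s$ queries, at least half of them in $V_s\setminus V_{s+1}$.
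- $E_4$: the algorithm is not stopped, and the check passes.

Their union has probability at least $1/8$. By the choice of $s$ and Markov's inequality, $\mathbb P(E_3)\le1/64+o(1)$.

**Replacing the labels.** For $l=L',\dots,s$, replace the values of $g$ by independent uniform values, first on $S_l$ and then on $D_l$.

When $S_l$ is replaced, no other row still depends on $f_l$, and $c_l$ does not depend on $f_l$. Conditional on all randomness except $f_l$, the values on $S_l$ are uniform and $b$-wise independent. The stopped experiment tests them at most $t+1\le bp/11$ times.

When $D_l$ is replaced, no other row still depends on $F_l$. Conditional on all other randomness, its values are uniform and $b'$-wise independent. They are tested at most $Q+1\le b'p/11$ times.

By Lemma B.1, all these replacements together change the probability of each event by at most $2L'2^{-b}=o(1)$.

**After the replacement.** Given $V_s$, the queries of the unstopped algorithm are now independent of the layout inside $V_s$. Each row of $V_s$ belongs to $S_l$ with probability $|S_l|/|V_s|$, and to $V_{s+1}$ with probability $|V_{s+1}|/|V_s|$. Apply Markov's inequality to the first $Q_s$ queries in $V_s$. By (3),
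$$\mathbb P(E_1)\le\frac{Q_s}{t}\cdot\frac{2|S_s|}{|V_s|}\le\frac1{32},\qquad \mathbb P(E_2)\le\frac{2|V_{s+1}|}{|V_s|}\le\frac1{32}.$$

The checked row receives at most $Q/|V_{L'}|=O(b)=o(b')$ queries in expectation. With probability $1-o(1)$, it is therefore tested at most $b'$ times, including the check. The probability that one of its first $b'$ tests is positive is at most $b'/p=o(1)$. Thus $\mathbb P(E_4)=o(1)$.

Returning to the original labels, we obtain $1/8\le1/64+1/32+1/32+o(1)$, a contradiction. This proves Theorem 5.2. ∎

### B.5 Proof of Proposition 5.4

Use the same pool and the same $b$, $b'$, $t$ and $n$. Split $U$ into fixed halves $S$ and $D$. Let $G$ be the largest power of two that is at most $\sqrt{\ln p}$, and identify $S$ with $[G]^M\times[|S|/G^M]$. The $i$-th coordinate partitions $S$ into $G$ equal *groups*.

Choose $i^*\in[M]$ uniformly. On $D$, let $g$ be a uniform polynomial $F$ of degree less than $b'$. On each group of partition $i^*$, let $g(u)=f(u)+c(u)u^b$. Here $f$ is uniform of degree less than $b$ and independent across groups, and $c$ encodes $F$ as before. The code exists because $b'\log p=o(|S|/G)$.

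Candidate $i$ chooses a uniform group of partition $i$ and runs the decoder of Section B.3 on it. It labels $D$ using the decoded polynomial and predicts negative on $S$. If decoding succeeds, its error is $|S|/N=\varepsilon$. A fixed $y'$ with $\operatorname{err}(y')\le\varepsilon/320$ changes at most $|S|/320$ labels. By Markov's inequality, the chosen group has more than $|S|/(16G)$ changes with probability at most $1/20$. So candidate $i^*$ succeeds with probability at least $19/20-o(1)$.

Now suppose an algorithm succeeds with probability $1/2$ using at most $Q=Mt/112$ distinct queries. As in Section B.4, the check on a uniform row of $U$ passes with probability at least $1/8$. Stop the algorithm when a group of partition $i^*$ receives $t$ queries. Replace $g$ by independent uniform values on each group in turn, and then on $D$. By Lemma B.1, this changes probabilities by at most $(G+1)2^{-b}=o(1)$.

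After the replacement, the check passes with probability $o(1)$ as before, and the unstopped algorithm's queries are independent of $i^*$. Let $A_i$ be its most queried group in partition $i$. Any eight of these groups share $|S|/G^8=o(b)$ rows, and hence $o(t)$ examples. Summing the number of queries in $A_i$ over $i$ therefore gives at most $7Q+o(t)$. The algorithm is stopped with probability at most $7Q/(Mt)+o(1)=1/16+o(1)$. This gives $1/8\le1/16+o(1)$, a contradiction. ∎

## C Proof of Corollary 6.1

Take $r_0\in[1,2)$ and $T=\lceil\log_2(2/\varepsilon)\rceil$. Include one candidate for each class $\mathcal H_i$ and each level $j$. It starts with $V=\mathcal H_i$ and runs one round for each $\rho=1,1/2,\dots$ with $\rho>r_j/2$.

In each round, let $A$ be the set of examples on which members of $V$ disagree. If $A$ is nonempty, sample each of its examples with probability $q=\min\{1,B/|A|\}$. Discard every member of $V$ that makes more than $q\rho N/4$ mistakes on the batch. At the end, output any survivor, or an arbitrary labeling if none remains.

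Consider the class containing $f^*$ and an $(r_j/32)$-adversary. Assume inductively that $f^*\in V$ and that all of $V$ is within distance $\rho$ of $f^*$. Then $|A|\le\theta\rho N$, so either $q=1$ or $q\rho N\ge B/\theta$.

The labeling $y_t$ differs from $f^*$ on at most $r_jN/16\le\rho N/8$ examples. Consequently, any $f\in V$ at distance more than $\rho/2$ from $f^*$ differs from $y_t$ on at least $3\rho N/8$ examples of $A$. Take $B$ to be a sufficiently large constant times $\theta(d+\log T)$. By Chernoff and union bounds, with probability at least $1-1/(10T)$, the round keeps $f^*$ and discards every such $f$.

With probability at least $9/10$, the output therefore has error at most $r_j/2+\varepsilon/32\le r_j$. Hence $k_j\le32$ for every $j$, and $\Lambda\le32L$. Apply Theorem 5.1 to these $ML$ candidates with $\gamma=1$ and $\beta=1/20$, and stop at twenty times the bound on the expected cost. By Markov's inequality, the success probability is at least $9/10$. ∎
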